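\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cum}{\mathrm{cum}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bG}{\mathbb{G}}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\Dcon}{\stackrel{D}{\rightarrow}}
\newcommand{\Pcon}{\stackrel{P}{\rightarrow}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{defin}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{\bf Smoothed quantile regression periodograms:\\
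a $T^{-1/4}$ barrier and its removal by ranks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The quantile spectral density can be estimated by smoothing either the
periodogram of the indicators of a time series or a periodogram built from
harmonic quantile regressions. The limiting distribution of the first estimator
is known. In this paper we derive that of the second. We assume that the time
series is stationary, with a continuous marginal distribution and $\beta$-mixing
coefficients which decay faster than any power, and we consider quantile levels
bounded away from zero and one. Let $T$ be the sample size and $1/M$ the
bandwidth. If the regressions are run on the ranks, the two estimators differ by
$O_p(M^{1/4}T^{-1/2+\varepsilon})$, uniformly over frequencies and quantile
levels. They therefore have the same Gaussian limit when
$T^{\delta}\le M\le T^{1-\delta}$. If the regressions are run on the observations,
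as in the Laplace and quantile periodograms, the result is different. Under
smoothness and nondegeneracy conditions, this estimator contains a hidden kernel
density estimator with a bandwidth of order $T^{-1/2}$. Its error is never of
smaller order than $T^{-1/4}$, and its limiting distribution changes when $M$ is
of order $\sqrt T$. We give the limit in each regime. We also show that, for
$M=o(\sqrt T)$, substituting this estimator into the usual quadratic goodness of
fit test leads to rejection of a true null hypothesis with probability tending
to one.
\end{abstract}

\section{Introduction}

The ordinary periodogram can be defined through a discrete Fourier transform or
through a least squares regression on sines and cosines, and the two definitions
agree. In quantile spectral analysis they lead to different statistics. Li (2008,
2012) replaces least squares by quantile regression, which gives the Laplace and
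quantile periodograms. Dette, Hallin, Kley and Volgushev (2015) extend this
construction to pairs of quantile levels and also apply it to the ranks. We call
these $L_1$ periodograms. Hagemann (2011) and Lee and Subba Rao (2011) instead
take the Fourier transform of the indicators $\one(X_t\le x)$. All these
periodograms have to be smoothed over frequency to give a consistent estimator.
Both types are implemented by Kley (2016), and further estimators based on the
same regressions are proposed by Li (2022).

Much more is known about the indicator method. Lee and Subba Rao (2011) study the
sampling properties of the smoothed indicator periodogram and base a goodness of
fit test on it. Kley, Volgushev, Dette and Hallin (2016) prove a functional
central limit theorem for it and for its rank version. For the $L_1$ periodograms,
Dette et al.\ (2015) obtain the limiting distribution of the unsmoothed ordinates
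and the consistency of the smoothed ones. Kley et al.\ (2016, Sections 1 and 2)
point out that this leaves the distribution of the smoothed $L_1$ periodograms
undetermined, and to our knowledge it has remained so. Recent work on a related
periodogram, defined by an asymmetric Huber loss, also stops at consistency
(arXiv:2510.25316). The difficulty is that the Bahadur linearisation of a
regression quantile has a relative error of order $T^{-1/4}$ (Bahadur, 1966;
Kiefer, 1967), whereas a smoothed periodogram with the usual bandwidth has a
standard deviation of order $T^{-2/5}$. No bound on the size of the individual
errors can settle the question. One has to know whether they cancel when they are
summed over the frequencies.

Lee and Subba Rao (2011) remark, with some surprise, on the resemblance between
the asymptotic properties of their estimator and those of the $L_1$ estimator.
The purpose of this paper is to determine how far this resemblance goes. The
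answer depends on whether the data are ranked. For ranks the linearisation errors
cancel, and the two smoothed estimators are asymptotically equivalent. For the
original observations the errors have a common part of order $T^{-1/4}$, which
smoothing does not remove. We identify this part as the error of a Gaussian kernel
density estimator evaluated at the sample quantile. The closest phenomenon that we
know of is due to Hall and Martin (1988), who show that the bootstrap estimator of
the variance of a sample quantile has a relative error of order $T^{-1/4}$. Here
the Fourier frequencies play the part of the bootstrap samples.

In Section \ref{sec:def} we explain the mechanism and define the estimators.
Section \ref{sec:rank} treats the rank based estimator, and Section \ref{sec:raw}
the estimator based on the observations. In Section \ref{sec:test} we give the
consequences for testing. Throughout we assume a continuous marginal distribution
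and $\beta$-mixing at a faster than polynomial rate. The results for the
observations also require a smooth positive density, a positive spectrum and a
mild condition on the bivariate distributions. The proofs are in the Appendix.

\section{The indicator and $L_1$ estimators}\label{sec:def}

\subsection{Motivation}

The following heuristic suggests the results. Suppose that $X_1,\dots,X_T$ are
independent, and fit a sinusoid of frequency $2\pi j/T$ by least absolute
deviations. The fitted curve stays in a strip of width about $T^{-1/2}$ around the
median. It depends on the observations outside the strip only through their signs,
but it depends on the exact values of the roughly $\sqrt T$ observations inside
the strip. The signs enter through their discrete Fourier transform, which changes
from one frequency to the next. The strip, however, is the same at every
frequency. The number of observations in it has relative fluctuations of order
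$T^{-1/4}$, and if it happens to be crowded then the fitted amplitudes tend to be
too small at all frequencies together.

Ranks are equally spaced, so the number of ranks in a strip does not fluctuate.
What remains random is the set of times at which these ranks occur. We will show
that this effect does average out over the frequencies.

\subsection{The estimators}

Let $\{X_t\}$ be strictly stationary with a continuous distribution function $F$.
Put $U_t=F(X_t)$ and $q_\tau=F^{-1}(\tau)$, and let $\cT\subset(0,1)$ be a
nondegenerate compact interval. We index the quantile spectral density by the
quantile levels,
\[
G(\tau_1,\tau_2;\omega)=\frac1{2\pi}\sum_r
\cov\big(\one(U_0\le\tau_1),\one(U_r\le\tau_2)\big)e^{ir\omega}.
\]
Let $\omega_j=2\pi j/T$ and $\cJ=\{1,\dots,T-1\}\setminus\{T/2\}$. For $j\in\cJ$
the indicator periodogram is
\[
I_j(\tau_1,\tau_2)=J_T(\tau_1;\omega_j)\overline{J_T(\tau_2;\omega_j)},\qquad
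J_T(\tau;\omega)=\frac1{\sqrt{2\pi T}}\sum_{t=1}^T\{\one(U_t\le\tau)-\tau\}e^{-it\omega}.
\]

\begin{defin}
Let $\rho_\tau(x)=x\{\tau-\one(x\le0)\}$. Given $Y_1,\dots,Y_T$, let
$(\widehat a_j(\tau),\widehat b_j(\tau))\in\mathbb R\times\mathbb C$ be any
measurable minimiser of
$\sum_{t=1}^T\rho_\tau\big(Y_t-a-\Re(be^{it\omega_j})\big)$. The $L_1$ periodogram is
\[
L_j(\tau_1,\tau_2)=\frac{T}{8\pi}\,\widehat b_j(\tau_1)\overline{\widehat b_j(\tau_2)} .
\]
We write $L^X_j$ when $Y_t=X_t$, and $L^R_j$ when $Y_t=\widehat F_T(X_t)$, where
$\widehat F_T$ is the empirical distribution function.
\end{defin}
Up to the factor $2\pi$, $L^X_j$ is the Laplace (or quantile) periodogram and
$L^R_j$ is the rank based periodogram of Dette et al.\ (2015).

Let $W$ be a real, even function of bounded variation, supported on $[-\pi,\pi]$,
with $\int W=1$. For $1\le M\le T$ define the weights
$w_j(\omega)=\frac{2\pi M}{T}\sum_{l\in\mathbb Z}W(M(\omega-\omega_j+2\pi l))$.
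Suppressing the arguments $(\tau_1,\tau_2;\omega)$, the three estimators are
\[
\widehat G_T=\sum_{j\in\cJ}w_j(\omega)I_j,\qquad
\widehat L^R_T=\sum_{j\in\cJ}w_j(\omega)L^R_j,\qquad
\widehat L^X_T=\sum_{j\in\cJ}w_j(\omega)L^X_j .
\]
Apart from the choice of window, $\widehat G_T$ is the estimator of Lee and Subba
Rao (2011) at the thresholds $q_{\tau_1}$ and $q_{\tau_2}$. We centre all three
estimators using
\[
G_M(\tau_1,\tau_2;\omega)=\sum_{j\in\cJ}w_j(\omega)G(\tau_1,\tau_2;\omega_j).
\]
By a \emph{band} we mean a set of the form $\cA=\cJ\cap[j_1,j_2]$.

\section{Sampling properties}

\begin{assumption}\label{ass:A}
The time series $\{X_t\}$ is strictly stationary, $F$ is continuous, and the
$\beta$-mixing coefficients satisfy $\beta(r)=O(r^{-s})$ for every $s>0$.
\end{assumption}
No moments are needed. The mixing condition holds for geometrically
$\beta$-mixing processes, such as the GARCH processes considered by Francq and
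Zako\"{\i}an (2006).

We first recall the behaviour of $\widehat G_T$. Under Assumption \ref{ass:A} the
cumulants of the indicator processes, of every order, are summable with polynomial
weights (see (\ref{eq:cum})). Hence $\Ex\widehat G_T=G_M+O(1/T)$ and
$\var(\widehat G_T)=O(M/T)$ uniformly, and $G_M=G+O(M^{-2}+M/T)$ for fixed
$\omega\in(0,\pi)$. If $M\to\infty$ and $M/T\to0$, then Brillinger (1981, Theorem
7.4.4) gives
\begin{equation}\label{eq:clt}
\sqrt{T/M}\,(\widehat G_T-G_M)\Dcon\bG
\end{equation}
in the sense of finite dimensional distributions on $\cT^2\times(0,\pi)$. Here
$\bG$ is a zero mean complex Gaussian field which is independent at different
frequencies, with $\bG(\tau_2,\tau_1;\omega)=\overline{\bG(\tau_1,\tau_2;\omega)}$ and
\[
\Ex\big[\bG(\tau_1,\tau_2;\omega)\overline{\bG(\tau_3,\tau_4;\omega)}\big]
=2\pi\,G(\tau_1,\tau_3;\omega)G(\tau_4,\tau_2;\omega)\int W^2 .
\]
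If in addition the mixing rate is geometric and $T^\delta\le M\le T^{1-\delta}$ for
some $\delta>0$, then for fixed $\omega$ the convergence holds weakly in
$\ell^\infty(\cT^2)$ (Kley et al., 2016, Theorems 3.5 and 3.6).

\subsection{Sampling properties of $\widehat L^R_T$}\label{sec:rank}

\begin{theorem}\label{thm:rank}
Suppose Assumption \ref{ass:A} holds, and let $\varepsilon,D>0$. With probability
$1-O(T^{-D})$ we have
\begin{equation}\label{eq:rankband}
\Big|\sum_{j\in\cA}\big\{L^R_j(\tau_1,\tau_2)-I_j(\tau_1,\tau_2)\big\}\Big|
\le T^{\varepsilon-1/4}|\cA|^{3/4}
\end{equation}
for all bands $\cA$ and all $\tau_1,\tau_2\in\cT$, and
\begin{equation}\label{eq:rank}
\sup_{\tau_1,\tau_2\in\cT}\ \sup_{\omega}\
\big|\widehat L^R_T(\tau_1,\tau_2;\omega)-\widehat G_T(\tau_1,\tau_2;\omega)\big|
\le \frac{T^{\varepsilon}}{M^{1/4}}\sqrt{\frac MT}
\end{equation}
for all $1\le M\le T$.
\end{theorem}

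Adding the Bahadur errors in absolute value would give $|\cA|$ in place of
$|\cA|^{3/4}$ in (\ref{eq:rankband}). That would be enough for a central limit
theorem only if $M$ were of larger order than $\sqrt T$. The following corollary is
immediate from (\ref{eq:clt}) and (\ref{eq:rank}) with $\varepsilon<\delta/4$.

\begin{corollary}\label{cor:rank}
Suppose Assumption \ref{ass:A} holds and $T^\delta\le M\le T^{1-\delta}$ for some
$\delta>0$. Then
\[
\sqrt{T/M}\,(\widehat L^R_T-G_M)\Dcon\bG
\]
in the sense of finite dimensional distributions on $\cT^2\times(0,\pi)$. If the
mixing rate is geometric, then for each $\omega\in(0,\pi)$ the convergence holds
weakly in $\ell^\infty(\cT^2)$.
\end{corollary}
Thus the confidence intervals derived from (\ref{eq:clt}) can be used unchanged
with $\widehat L_T^R$. With $M$ of order $T^{1/5}$ the estimation error is
$O_p(T^{-2/5})$.

\subsection{Sampling properties of $\widehat L^X_T$}\label{sec:raw}

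\begin{assumption}\label{ass:B}
There is an open interval $\mathcal X$ containing $\{q_\tau:\tau\in\cT\}$ such that
\begin{itemize}
\item[(i)] on $\mathcal X$, $F$ has a Lipschitz density $f$ which is bounded away
from zero;
\item[(ii)] for some $K<\infty$ and $\nu\in(0,1]$, and all intervals
$A,A'\subset\mathcal X$ of length at most $\eta$,
$\sup_{r\ne0}P(X_0\in A,X_r\in A')\le K\eta^{1+\nu}$;
\item[(iii)] $G(\tau,\tau;\omega)$ is bounded away from zero for $\tau\in\cT$ and
all $\omega$.
\end{itemize}
\end{assumption}
Condition (ii) holds with $\nu=1$ when the bivariate densities are uniformly
bounded, as is assumed by Dette et al.\ (2015).

Write $f_\tau=f(q_\tau)$. The target of $\widehat L^X_T$ is
$G/(f_{\tau_1}f_{\tau_2})$. Let $\phi_h$ be the $N(0,h^2)$ density and
$\widehat q_\tau=\widehat F_T^{-1}(\tau)$. Define the kernel density estimator
\begin{equation}\label{eq:kde}
\widehat f_T(\tau,\omega)=\frac1T\sum_{t=1}^T\phi_h(X_t-\widehat q_\tau),\qquad
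h=\frac{\sigma(\tau,\omega)}{f_\tau\sqrt T},\qquad
\sigma(\tau,\omega)^2=4\pi G(\tau,\tau;\omega),
\end{equation}
and its normalised relative error
$\xi_T(\tau,\omega)=T^{1/4}\{\widehat f_T(\tau,\omega)/f_\tau-1\}$. The next
theorem says that, to first order and after summing over frequencies, $L^X_j$
behaves like $I_j/\{\widehat f_T(\tau_1,\omega_j)\widehat f_T(\tau_2,\omega_j)\}$.

\begin{theorem}\label{thm:raw}
Suppose Assumptions \ref{ass:A} and \ref{ass:B} hold, let $\varepsilon,D>0$, and put
\[
\Upsilon_T(\tau_1,\tau_2;\omega)=\sum_{j\in\cJ}w_j(\omega)G(\tau_1,\tau_2;\omega_j)
\{\xi_T(\tau_1,\omega_j)+\xi_T(\tau_2,\omega_j)\}.
\]
With probability $1-O(T^{-D})$ we have, for all $1\le M\le T$,
\begin{equation}\label{eq:raw}
\sup_{\tau_1,\tau_2\in\cT}\ \sup_\omega\
\big|f_{\tau_1}f_{\tau_2}\widehat L^X_T-\widehat G_T+T^{-1/4}\Upsilon_T\big|
\le T^{\varepsilon-1/4}\Big(\frac MT\Big)^{1/36}.
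\end{equation}
\end{theorem}
We have not tried to optimise the exponent $1/36$, since any positive exponent
gives the results below.

Let $\xi(\tau,\omega)$ be a zero mean real Gaussian field which is independent of
$\bG$, is independent at different levels $\tau$, and satisfies
\begin{equation}\label{eq:xicov}
\cov\big(\xi(\tau,\omega),\xi(\tau,\omega')\big)
=\big[8\pi^2\{G(\tau,\tau;\omega)+G(\tau,\tau;\omega')\}\big]^{-1/2}.
\end{equation}

\begin{theorem}\label{thm:limit}
Suppose Assumptions \ref{ass:A} and \ref{ass:B} hold, $M\to\infty$ and $M/T\to0$.
The following hold in the sense of finite dimensional distributions on
$\cT^2\times(0,\pi)$.
\begin{itemize}
\item[(i)] If $M/\sqrt T\to c\in[0,\infty)$, then
\[
T^{1/4}\big(f_{\tau_1}f_{\tau_2}\widehat L^X_T-G_M\big)\Dcon
\sqrt c\;\bG(\tau_1,\tau_2;\omega)
-G(\tau_1,\tau_2;\omega)\{\xi(\tau_1,\omega)+\xi(\tau_2,\omega)\}.
\]
For $c=0$ and $\tau_1=\tau_2=\tau$ the limit is
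$N\big(0,G(\tau,\tau;\omega)^{3/2}/\pi\big)$.
\item[(ii)] If $M/\sqrt T\to\infty$, then
$\sqrt{T/M}\,\big(f_{\tau_1}f_{\tau_2}\widehat L^X_T-G_M\big)\Dcon\bG$.
\end{itemize}
In particular, for $\tau\in\cT$ and $\omega\in(0,\pi)$, there is no window $W$, no
such sequence $M$ and no sequence of constants $c_T$ for which
$\widehat L^X_T(\tau,\tau;\omega)-c_T=o_p(T^{-1/4})$.
\end{theorem}

When $M=o(\sqrt T)$, the limit depends on neither the window nor the bandwidth, and
the errors at different frequencies are positively correlated. Any confidence
interval centred at $f_\tau^2\widehat L^X_T(\tau,\tau;\omega)$ with a length of the
usual order $\sqrt{M/T}$ then has coverage tending to zero. For independent
observations and $\tau=1/2$ we have $G=1/(8\pi)$, and the asymptotic relative
standard deviation is $(8/\pi)^{1/4}T^{-1/4}$. This expression equals $0.22$ at
$T=10^3$ and $0.13$ at $T=10^4$.

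\begin{remark}[Estimating $F$ is better than knowing it]
Dette et al.\ (2015) introduce $L^R_j$ as a computable substitute for the $L_1$
periodogram of $U_t=F(X_t)$, and show that the unsmoothed ordinates of the two have
the same limit. Under Assumptions \ref{ass:A} and \ref{ass:B}, Theorem
\ref{thm:limit} also applies to the series $\{U_t\}$. Thus with $M$ of order
$T^{1/5}$, the estimator which uses the true $F$ has an error of order $T^{-1/4}$,
while the estimator which uses $\widehat F_T$ has an error of order $T^{-2/5}$.
\end{remark}

\begin{remark}[Rescaling]
By (\ref{eq:xicov}), $\xi(\tau,\omega)-\xi(\tau,\omega')$ is nondegenerate whenever
$G(\tau,\tau;\omega)\ne G(\tau,\tau;\omega')$. In that case, for $M=o(\sqrt T)$,
the ratio $\widehat L^X_T(\tau,\tau;\omega)/\widehat L^X_T(\tau,\tau;\omega')$ also
has fluctuations of order $T^{-1/4}$. The additional error therefore cannot be
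removed by a factor which is common to all frequencies, such as the one which
makes the periodogram sum to one.
\end{remark}

\section{Consequences for goodness of fit testing}\label{sec:test}

Let $\|g\|^2=\int_0^\pi\int_{\cT^2}|g(\tau_1,\tau_2;\omega)|^2d\tau_1d\tau_2d\omega$.
Consider a null hypothesis which specifies $F$ and $G$. Up to a constant factor and
the restriction to $\cT$, the test of Lee and Subba Rao (2011) rejects for large
values of $\mathcal Q_T=\|\widehat G_T-G_M\|^2$, where $G_M$ is computed under the
null. Since $\Ex\mathcal Q_T=O(M/T)$ under the null, its critical values are
$O(M/T)$. The null also specifies $f$, so the corresponding $L_1$ statistic is
\[
\mathcal Q^X_T=\|f_{\tau_1}f_{\tau_2}\widehat L^X_T-G_M\|^2 .
\]

\begin{theorem}\label{thm:test}
Suppose Assumptions \ref{ass:A} and \ref{ass:B} hold, $M\to\infty$ and
$M\le T^{1-\delta}$ for some $\delta>0$. Then
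$\sqrt T\,\|\widehat L^R_T-\widehat G_T\|^2\Pcon0$, whereas
\[
\sqrt T\,\|f_{\tau_1}f_{\tau_2}\widehat L^X_T-\widehat G_T\|^2\Pcon\kappa
=\frac1{2\pi}\int_0^\pi\int_{\cT^2}
\frac{|G(\tau_1,\tau_2;\omega)|^2}{G(\tau_1,\tau_1;\omega)^{1/2}}
\,d\tau_1d\tau_2d\omega>0 .
\]
If moreover the null hypothesis is true and $M=o(\sqrt T)$, then
$\sqrt T\mathcal Q^X_T\Pcon\kappa$. Hence a test which compares $\mathcal Q^X_T$
with a critical value of order $O_p(M/T)$ rejects with probability tending to one.
\end{theorem}

\begin{remark}
The bound (\ref{eq:rank}) is small compared with the standard deviation of
$\widehat G_T$. It is not small enough to transfer a central limit theorem for
$\mathcal Q_T$ to $\|\widehat L^R_T-G_M\|^2$, and we do not claim such a result.
Our mixing condition is also stronger than the fixed polynomial rate under which
Dette et al.\ (2015) prove consistency.
\end{remark}

\appendix

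\section{Proofs}

Fix a small $\varepsilon>0$ and let $m=\lceil T^\varepsilon\rceil$. A quantity is
\emph{negligible} if it is $O(T^{-D})$ for every $D$, and an event is negligible if
its probability is. We write $A\lesssim B$ if there is a number $C$, not depending
on $\varepsilon$, such that $|A|\le m^CB$ outside a negligible event. Our
probability bounds are uniform in the parameters, so they hold simultaneously for
polynomially many parameter values. As $\varepsilon$ is arbitrary, it suffices to
prove Theorems \ref{thm:rank} and \ref{thm:raw} with $m^C$ in place of
$T^\varepsilon$. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

Let $U=(U_1,\dots,U_T)$ and $\cN_t=\{s\in\{1,\dots,T\}:|s-t|\le m\}$. Let $U^t$ be
the vector $U$ with the coordinates in $\cN_t$ replaced by $1/2$. Separating the
past, the present and the future gives
\begin{equation}\label{eq:dec}
d_{TV}\big(\mathrm{law}(U_t,U^t),\ \Leb\otimes\mathrm{law}(U^t)\big)\le3\beta(m),
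\end{equation}
where $\Leb$ is Lebesgue measure on $(0,1)$. The right side is negligible. We also
use the standard bound, for functions with $|h_i|\le1$,
\begin{equation}\label{eq:cum}
|\cum(h_1(U_{t_1}),\dots,h_k(U_{t_k}))|\le C_k\min\{\beta(r),\Ex|h_1(U_0)|\},
\end{equation}
where $r$ is the largest gap between the ordered times. It implies that, for
$|c_t|\le1$ and any finite set $A$,
\begin{equation}\label{eq:mom}
\Big\|\sum_{t\in A}c_t\{\one(U_t\le\tau)-\tau\}\Big\|_p\le C_p|A|^{1/2}.
\end{equation}

\subsection{Two preliminary lemmas}

Part (i) of the first lemma is a version, for mixing sequences, of the moment form
of the Efron--Stein inequality (Boucheron et al., 2005). Part (ii) treats sums in
which every term depends on the whole sample. Its proof follows the idea of Stein's
method for concentration inequalities (Chatterjee, 2007).

\begin{lemma}\label{lem:conc}
Suppose Assumption \ref{ass:A} holds. Let $p$ be an even integer, and let all the
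functions below be real, measurable and bounded by a fixed power of $T$.
\begin{itemize}
\item[(i)] For a function $\Phi$ on $(0,1)^T$ we have, up to a negligible term,
\[
\|\Phi(U)-\Ex\Phi(U)\|_p\le
C_p\Big\|\Big(\sum_t|\Phi(U)-\Phi(U^t)|^2\Big)^{1/2}\Big\|_p .
\]
\item[(ii)] Let $g_t(x;u)$ and $e_t(x;u)\ge0$ be functions on $(0,1)\times(0,1)^T$,
and put
\[
Z(u)=\sum_{t=1}^T\Big\{g_t(u_t;u)-\int_0^1g_t(x;u)dx\Big\}.
\]
Let $\Lambda\ge1$ and $\mu\ge0$ be nonrandom. Suppose that, outside a negligible
event,
\begin{itemize}
\item[(a)] $|Z(U)-Z(U^t)|\le\Lambda$ for all $t$;
\item[(b)] $|g_t(x;U)-g_t(x;U^t)|\le e_t(x;U^t)$ for all $t$ and $x$, and
$\sum_t\int e_t(x;U^t)dx\le\Lambda$;
\item[(c)] $\sum_t\int|g_t(x;U^t)|dx\le\mu$.
\end{itemize}
Then $\|Z(U)\|_p\le C_p(\sqrt{\mu\Lambda}+\Lambda)$ for large $T$. Consequently
$Z(U)\lesssim\sqrt{\mu\Lambda}+\Lambda$.
\end{itemize}
\end{lemma}
PROOF. (i) Let $\cF_t=\sigma(U_1,\dots,U_t)$ and $\Delta_t=\Phi(U)-\Phi(U^t)$.
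Integrate $\Phi(U^t)$ over the unconditional law of $(U_s)_{s>t+m}$. The result is
within $2\beta(m)\sup|\Phi|$, in $L^1$, of both $\Ex(\Phi(U^t)|\cF_t)$ and
$\Ex(\Phi(U^t)|\cF_{t-1})$. The difference of these two bounded variables thus has
a negligible $L^p$ norm. So the martingale differences of $\Phi(U)$ are, up to
negligible terms, $\Ex(\Delta_t|\cF_t)-\Ex(\Delta_t|\cF_{t-1})$. Now apply
Burkholder's inequality, followed by the inequality
$\|(\sum_t|\Ex(\Delta_t|\mathcal G_t)|^2)^{1/2}\|_p\le C_p\|(\sum_t\Delta_t^2)^{1/2}\|_p$,
which holds for every filtration $(\mathcal G_t)$ (Stein, 1970).

(ii) We may assume that $\Lambda$ and $\mu$ are bounded by a power of $T$. Write
$Z=Z(U)$ and $Z_t=Z(U^t)$. Decompose $Z=\sum_t(Y_t+Y_t')$, where
\[
Y_t=g_t(U_t;U^t)-\int g_t(x;U^t)dx .
\]
By (b), $|Y'_t|\le e_t(U_t;U^t)+\int e_t(x;U^t)dx$ outside a negligible event. We
omit negligible terms in the rest of the proof. By (\ref{eq:dec}),
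$\Ex(Y_tZ_t^{p-1})=0$. Using (a), then (\ref{eq:dec}), and then (a) and (c), we get
\begin{align*}
\sum_t\Ex(Y_tZ^{p-1})&\le p\Lambda\sum_t\Ex\big[|Y_t|(|Z_t|+\Lambda)^{p-2}\big]\\
&\le2p\Lambda\,\Ex\sum_t(|Z_t|+\Lambda)^{p-2}\int|g_t(x;U^t)|dx
\le2p\Lambda\mu\,\Ex(|Z|+2\Lambda)^{p-2}.
\end{align*}
In the same way,
\[
\sum_t\Ex(Y'_tZ^{p-1})\le2\,\Ex\sum_t(|Z_t|+\Lambda)^{p-1}\int e_t(x;U^t)dx
\le2\Lambda\,\Ex(|Z|+2\Lambda)^{p-1}.
\]
Thus $y=\|Z\|_p$ satisfies
$y^p\le2p\Lambda\mu(y+2\Lambda)^{p-2}+2\Lambda(y+2\Lambda)^{p-1}$, which gives the
moment bound. The last claim follows from Markov's inequality with $p$ large.
\hfill$\Box$

\vspace{3mm}
Part (i) shows that, for nonrandom $c_t$,
\begin{equation}\label{eq:lin}
\sum_tc_t\{\one(U_t\le\tau)-\tau\}\lesssim\Big(\sum_t|c_t|^2\Big)^{1/2}.
\end{equation}
Next apply part (ii) with $g_t(x;u)=\one(x\in A)$, $e_t=0$, $\Lambda=2m+1$ and
$\mu=T\Leb(A)$. We do this for intervals $A$ with end points in $T^{-1}\mathbb Z$,
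and then use monotonicity. This gives, simultaneously for all intervals
$A\subset(0,1)$,
\begin{equation}\label{eq:emp}
\#\{t:U_t\in A\}-T\Leb(A)\lesssim1+\{T\Leb(A)\}^{1/2}.
\end{equation}
In particular, the largest number of tied observations is $\lesssim1$.

The second lemma is deterministic, and is the source of the cancellation between
frequencies. Let $d(T)$ be the number of divisors of $T$. Since $d(T)=T^{o(1)}$, we
have $d(T)(1+\log T)\le m$ for large $T$. Let $d_j=T/\gcd(j,T)$. As $t$ runs from
$1$ to $T$, $t\omega_j$ visits each multiple of $2\pi/d_j$, modulo $2\pi$, equally
often.

\begin{lemma}\label{lem:fourier}
For $j\in\cA$ let $\gamma_j$ be a $2\pi$-periodic function with total variation at
most one over a period, and let $\bar\gamma_j=T^{-1}\sum_{t=1}^T\gamma_j(t\omega_j)$.
Then
\[
\frac1T\sum_{t=1}^T\Big|\sum_{j\in\cA}\{\gamma_j(t\omega_j)-\bar\gamma_j\}\Big|
\le d(T)(1+\log T)\,|\cA|^{1/2}.
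\]
\end{lemma}
PROOF. The discrete Fourier expansion on the multiples of $2\pi/d_j$ gives
\[
\gamma_j(t\omega_j)-\bar\gamma_j=\sum_{0<|l|\le T/2}c_j(l)e^{ilt\omega_j},
\]
where $c_j(l)=0$ unless $-d_j/2<l\le d_j/2$. Summation by parts gives
$|c_j(l)||1-e^{2\pi il/d_j}|\le1/d_j$, and so $|c_j(l)|\le1/(4|l|)$. For fixed $l$,
at most $\gcd(l,T)$ indices $j$ give the same value of $l\omega_j$ modulo $2\pi$.
By Parseval's identity and the Cauchy--Schwarz inequality,
\[
\frac1T\sum_t\Big|\sum_{j\in\cA}c_j(l)e^{ilt\omega_j}\Big|^2
\le\frac{\gcd(l,T)|\cA|}{16l^2}.
\]
Take square roots and sum over $l$. The result follows because
\[
\sum_{l=1}^T\frac{\gcd(l,T)^{1/2}}{l}\le\sum_{d|T}\sum_{k\le T/d}\frac{d^{1/2}}{kd}
\le d(T)(1+\log T).
\]
\hfill$\Box$

\subsection{The regression at a single frequency}

We treat ranks and observations together, setting $f_\tau=1$ for ranks. Assumption
\ref{ass:A} is in force, together with Assumption \ref{ass:B} in the case of the
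observations. Unless stated otherwise, quantile levels belong to a fixed net of
$\cT$ with mesh at most $1/T$ and $O(T)$ points.

For $u\in(0,1)^T$ and $x\in(0,1)$ define
\[
v(x;u)=\begin{cases}
\sqrt T\,\big(T^{-1}\#\{t:u_t\le x\}-\tau\big)&\text{for ranks},\\[2pt]
\sqrt Tf_\tau\,\big(F^{-1}(x)-q_\tau\big)&\text{for observations}.
\end{cases}
\]
Put $V_t(u)=v(u_t;u)$, $z(\lambda)=(1,\sqrt2\cos\lambda,\sqrt2\sin\lambda)'$ and
$z_{tj}=z(t\omega_j)$. For $j\in\cJ$, $T^{-1}\sum_tz_{tj}z_{tj}'$ is the identity
matrix. Let $\hth_j(u)$ be a measurable minimiser of
$\sum_t\rho_\tau(V_t(u)-z_{tj}'\theta)$ over $\theta\in\mathbb R^3$, and define
\[
S_j(\theta;u)=\frac1{\sqrt T}\sum_tz_{tj}\{\tau-\one(V_t(u)\le z_{tj}'\theta)\},
\qquad
D_j(u)=\frac1{\sqrt T}\sum_tz_{tj}\{\tau-\one(u_t\le\tau)\}.
\]
We omit $u$ when $u=U$, and we show the level as a superscript when necessary. For
$\theta=(\theta_0,\theta_1,\theta_2)'$ let $[\theta]=(\theta_1-i\theta_2)/\sqrt{4\pi}$.
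Then
\[
z(\lambda)'\theta=\theta_0+\sqrt{8\pi}\,\Re([\theta]e^{i\lambda}),\qquad
[z(\lambda)]=\frac{e^{-i\lambda}}{\sqrt{2\pi}},\qquad [D_j]=-J_T(\tau;\omega_j).
\]
Since $X_t=F^{-1}(U_t)$ almost surely, the equivariance of regression quantiles gives
\begin{equation}\label{eq:Lrep}
f_{\tau_1}f_{\tau_2}L_j=[\hth^{\tau_1}_j]\overline{[\hth^{\tau_2}_j]},\qquad
I_j=[D^{\tau_1}_j]\overline{[D^{\tau_2}_j]} .
\end{equation}
By (\ref{eq:lin}), $D_j\lesssim1$ and $v(\tau)\lesssim1$.

From now on $y,\tilde y\in\mathbb R$ and $\theta,\tilde\theta\in\mathbb R^3$ range
over balls of radius $m^{C_0}$, where $C_0$ is any fixed number. The function $v$
is nondecreasing in $x$, and it has the following two properties:
\begin{gather}
|v(x;u)-v(x;\tilde u)|\le T^{-1/2}\#\{t:u_t\ne\tilde u_t\},\label{eq:V1}\\
T\Leb\{x:y<v(x)\le\tilde y\}-\sqrt T(\tilde y-y)\lesssim1+T^{1/4}(\tilde y-y)^{1/2},
\label{eq:V2}
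\end{gather}
the second simultaneously for $y<\tilde y$. The first is clear. For observations,
the left side of (\ref{eq:V2}) is $O(y^2+\tilde y^2)$ because $f$ is Lipschitz. For
ranks, the set in (\ref{eq:V2}) is an interval. It contains $\sqrt T(\tilde y-y)$ of
the $U_t$, up to twice the size of the largest tie, and so (\ref{eq:V2}) follows
from (\ref{eq:emp}).

\begin{lemma}\label{lem:local}
Simultaneously in $j,t,\theta$ and $\tilde\theta$,
\begin{gather}
\#\{s:|V_s-z_{sj}'\theta|\le T^{-1/2}\}\lesssim1,\label{eq:strip}\\
S_j(\theta;U^t)-S_j(\theta)\lesssim T^{-1/2},\label{eq:Spert}\\
S_j(\tilde\theta)-S_j(\theta)+(\tilde\theta-\theta)
\lesssim T^{-1/4}|\tilde\theta-\theta|^{1/2}+T^{-1/2}.\label{eq:local}
\end{gather}
\end{lemma}
PROOF. For (\ref{eq:strip}) it suffices to bound the size of
$\mathcal S=\{s:|V_s-z_{sj}'\theta|\le2T^{-1/2}\}$ for fixed $\theta$ in a grid of
mesh $1/T$. Fix $k$ and times $t_1,\dots,t_k$ which are more than $m$ apart. Let
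$U^*$ be $U$ with the coordinates in $\bigcup_l\cN_{t_l}$ replaced by $1/2$. By
(\ref{eq:V1}), $t_l\in\mathcal S$ implies that $U_{t_l}$ belongs to
\[
E_l=\{x:|v(x;U^*)-z_{t_lj}'\theta|\le5kmT^{-1/2}\}.
\]
By (\ref{eq:V1}) and (\ref{eq:V2}), $\Leb(E_l)\le m^C/T$ outside a negligible event,
where $C$ does not depend on $k$. The sets $E_l$ depend only on $U^*$. Applying
(\ref{eq:dec}) $k$ times gives
$P(t_1,\dots,t_k\in\mathcal S)\le2(m^C/T)^k$ for large $T$. The expected number of
such $k$-tuples in $\mathcal S$ is therefore at most $2m^{Ck}$. If
$|\mathcal S|\ge m^{C+3}$, there are at least $m^{(C+1)k}$ of them for large $T$.
Hence $P(|\mathcal S|\ge m^{C+3})\le2m^{-k}$. As $k$ is arbitrary, this proves
(\ref{eq:strip}).

By varying $\theta_0$, the bound (\ref{eq:strip}) extends to strips of width
$\lesssim T^{-1/2}$. Together with (\ref{eq:V1}) this gives (\ref{eq:Spert}).

By (\ref{eq:strip}) it is enough to prove (\ref{eq:local}) for fixed grid points.
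Let $c_t$ be one coordinate of $z_{tj}$, and apply Lemma \ref{lem:conc}(ii) to
\[
g_t(x;u)=c_t\{\one(v(x;u)\le z_{tj}'\tilde\theta)-\one(v(x;u)\le z_{tj}'\theta)\}.
\]
Let $e_t(x;u)$ be three times the indicator that $v(x;u)$ is within $3mT^{-1/2}$ of
$z_{tj}'\theta$ or of $z_{tj}'\tilde\theta$. By (\ref{eq:V1}) and (\ref{eq:V2}),
conditions (b) and (c) hold with $\Lambda=m^C$ and
$\mu=m^C(1+\sqrt T|\tilde\theta-\theta|)$. When $U$ is replaced by $U^t$, the sum
$\sum_sg_s(u_s;u)$ changes by $\lesssim1$ by (\ref{eq:Spert}), and each of the $T$
integrals in $Z$ changes by $\lesssim1/T$. So (a) holds as well, and
$Z(U)\lesssim1+T^{1/4}|\tilde\theta-\theta|^{1/2}$. By (\ref{eq:V2}),
$\sum_t\int g_t(x;U)dx$ differs from
$T^{-1/2}\sum_tc_tz_{tj}'(\tilde\theta-\theta)$ by a term with the same bound. This
last sum is the corresponding coordinate of $\sqrt T(\tilde\theta-\theta)$.
Dividing by $\sqrt T$ gives (\ref{eq:local}). \hfill$\Box$

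\begin{lemma}\label{lem:stab}
Let $\iota=(1,0,0)'$. Simultaneously in $j$ and $t$,
\[
\hth_j-D_j-v(\tau)\iota\lesssim T^{-1/4},\qquad
S_j(\hth_j)\lesssim T^{-1/2},\qquad
\hth_j(U^t)-\hth_j\lesssim T^{-1/2}.
\]
The last bound also holds when $\hth_j(U^t)$ is replaced by any minimiser of
$\sum_s\rho_{\tilde\tau}(V_s-z_{sj}'\theta)$, simultaneously for all $\tilde\tau$
with $|\tilde\tau-\tau|\le1/T$.
\end{lemma}
PROOF. Let $\vartheta$ be a minimiser in any of the problems mentioned in the
lemma, and let $\tilde S$ be the version of $S_j$ for that problem. By
(\ref{eq:Spert}), or because $|\tilde\tau-\tau|\le1/T$, we have
$\tilde S(\theta)-S_j(\theta)\lesssim T^{-1/2}$. Since $-\sqrt T\tilde S$ is a
subgradient of the convex objective, $(\vartheta-\theta)'\tilde S(\theta)\ge0$ for
every $\theta$.

Suppose that $\theta^*\lesssim1$ satisfies $S_j(\theta^*)\lesssim\eta$, where
$T^{-1/2}\le\eta\le T^{-1/4}$. We claim that $\vartheta-\theta^*\lesssim\eta$. If
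$|\vartheta-\theta^*|>r$ for some $r\le1$, let $e$ be the unit vector from $\theta^*$
towards $\vartheta$. Then (\ref{eq:local}) gives
\[
0\le e'\tilde S(\theta^*+re)\le-r+m^C(\eta+T^{-1/4}r^{1/2}).
\]
This fails for $r=m^{2C+1}\eta$, which proves the claim.

We have $V_s\le v(\tau)$ if and only if $U_s\le\tau$, so $S_j(v(\tau)\iota)=D_j$. By
(\ref{eq:local}), the claim applies with $\theta^*=D_j+v(\tau)\iota$ and
$\eta=T^{-1/4}$. This is the first bound. Zero is a subgradient at $\hth_j$, so
$\sqrt T|S_j(\hth_j)|$ is at most $\sqrt3$ times the number of zero residuals. Thus
(\ref{eq:strip}) gives the second bound. The remaining bounds follow from the claim
with $\theta^*=\hth_j$ and $\eta=T^{-1/2}$. \hfill$\Box$

\vspace{3mm}
Since $[\iota]=0$, (\ref{eq:Lrep}) and Lemma \ref{lem:stab} give
\begin{equation}\label{eq:expand}
f_{\tau_1}f_{\tau_2}L_j-I_j-R_j(\tau_1,\tau_2)-\overline{R_j(\tau_2,\tau_1)}
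\lesssim T^{-1/2},
\end{equation}
where $R_j(\tau_1,\tau_2)=[\hth_j^{\tau_1}-D_j^{\tau_1}]\,\overline{[D_j^{\tau_2}]}$.

\subsection{Proof of Theorem \ref{thm:rank}}

Define the counting function and its average along the fitted curve by
\[
N(y;u)=\frac{\#\{t:V_t(u)\le y\}-\#\{t:V_t(u)\le0\}}{\sqrt T},\qquad
\Gamma_j(\theta;u)=\frac1T\sum_sz_{sj}N(z_{sj}'\theta;u).
\]
Unlike $S_j$, the function $\Gamma_j$ does not depend on the times at which the
values $V_t$ occur. The next lemma is the main step. It shows that, on average over
a band, $\hth_j$ solves $[\Gamma_j(\theta)]=[D_j]$ more accurately than
$T^{-1/4}$.

\begin{lemma}\label{lem:main}
Let $\cA$ be a band with $n$ elements. Then, at the level $\tau=\tau_1$,
\[
\sum_{j\in\cA}[D_j-\Gamma_j(\hth_j)]\,\overline{[D^{\tau_2}_j]}
\lesssim T^{-1/4}n^{3/4}.
\]
\end{lemma}
PROOF. Let $A_j(u)$ be a fixed coordinate of $D^{\tau_2}_j(u)$. Let $e$ be
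$(0,1,0)'$ or $(0,0,1)'$. Define
\begin{align*}
\gamma_j(\lambda;x,u)&=A_j(u)\,e'z(\lambda)
\big\{\one\big(v(x;u)\le z(\lambda)'\hth_j(u)\big)-\one(x\le\tau)\big\},\\
g_t(x;u)&=\sum_{j\in\cA}\Big\{\gamma_j(t\omega_j;x,u)
-\frac1T\sum_s\gamma_j(s\omega_j;x,u)\Big\}.
\end{align*}
For every $x$ and $u$ we have $\sum_tg_t(x;u)=0$, so the integrals in Lemma
\ref{lem:conc}(ii) cancel exactly. Using $\sum_se'z_{sj}=0$, we find
\begin{equation}\label{eq:Z}
Z(u)=\sum_tg_t(u_t;u)=\sqrt T\sum_{j\in\cA}A_j(u)\,
e'\big\{D_j(u)-S_j(\hth_j(u);u)-\Gamma_j(\hth_j(u);u)\big\}.
\end{equation}
We check conditions (a)--(c) with $\Lambda=m^Cn$ and $\mu=m^C\sqrt{Tn}$.

(a) The function $N(y;u)$ is the first coordinate of $S_j(0;u)-S_j(y\iota;u)$. By
Lemmas \ref{lem:local} and \ref{lem:stab}, each of $A_j$, $D_j$, $S_j(\hth_j)$ and
$\Gamma_j(\hth_j)$ is $\lesssim1$, and changes by $\lesssim T^{-1/2}$ when $U$ is
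replaced by $U^t$. Hence (\ref{eq:Z}) gives $Z(U)-Z(U^t)\lesssim n$.

(b) The function $\gamma_j(\lambda;x,u)$ vanishes unless $v(x;u)$ lies between
$v(\tau;u)$ and $z(\lambda)'\hth_j(u)$. For $u=U$ and $u=U^t$ this forces
$v(x;u)\lesssim1$. By (\ref{eq:V1}) and Lemma \ref{lem:stab},
$|\gamma_j(\lambda;x,U)-\gamma_j(\lambda;x,U^t)|$ is therefore at most
$b_j(\lambda;x,U^t)$, where
\[
b_j(\lambda;x,u)=m^CT^{-1/2}\one\big(|v(x;u)|\le m^C\big)
+m^C\one\big(|v(x;u)-z(\lambda)'\hth_j(u)|\le m^CT^{-1/2}\big).
\]
The first term covers the change in $A_j$, and the second the change in the
indicator. By (\ref{eq:V1}) and (\ref{eq:V2}),
$\int b_j(\lambda;x,U^t)dx\lesssim1/T$ uniformly in $\lambda$. So (b) holds with
\[
e_t(x;u)=\sum_{j\in\cA}\Big\{b_j(t\omega_j;x,u)+\frac1T\sum_sb_j(s\omega_j;x,u)\Big\}.
\]

(c) For fixed $x$, the set $\{\lambda:v(x)\le z(\lambda)'\hth_j\}$ is an arc. Hence
$\gamma_j(\cdot;x,U)$ has total variation $\lesssim1$. Lemma \ref{lem:fourier} then
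gives $\sum_t|g_t(x;U)|\lesssim T\sqrt n$ uniformly in $x$. This sum vanishes
outside a set of $x$ with measure $\lesssim T^{-1/2}$. Combining this with (b), and
using $n\le T$,
\[
\sum_t\int|g_t(x;U^t)|dx\lesssim\sqrt{Tn}+n\lesssim\sqrt{Tn}.
\]

Lemma \ref{lem:conc}(ii) now gives $Z(U)\lesssim T^{1/4}n^{3/4}$. The terms
involving $S_j(\hth_j)$ contribute $\lesssim n\le T^{1/4}n^{3/4}$ to (\ref{eq:Z}).
Divide by $\sqrt T$ and take a linear combination over the choices of $e$ and $A_j$.
\hfill$\Box$

\vspace{3mm}
{\bf PROOF of Theorem \ref{thm:rank}.} For ranks, $\#\{t:V_t\le y\}$ differs from
$T\tau+\sqrt Ty$ by at most the size of the largest tie. Hence
$N(y)-y\lesssim T^{-1/2}$ and $\Gamma_j(\theta)-\theta\lesssim T^{-1/2}$. As
$nT^{-1/2}\le T^{-1/4}n^{3/4}$, Lemma \ref{lem:main} gives
$\sum_{j\in\cA}R_j(\tau_1,\tau_2)\lesssim T^{-1/4}n^{3/4}$. Together with
(\ref{eq:expand}), this proves (\ref{eq:rankband}) for all bands and all levels in
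the net.

When the levels move by at most $1/T$, $L_j$ changes by $\lesssim T^{-1/2}$ by Lemma
\ref{lem:stab}, whichever minimisers are used. The same is true of $I_j$ by
(\ref{eq:emp}). This extends (\ref{eq:rankband}) to all of $\cT^2$.

Finally, the weights $w_j(\omega)$ vanish outside at most two bands, each with
$O(T/M)$ elements. Their maximum and their total variation in $j$ are $O(M/T)$.
Summation by parts therefore gives
\[
\widehat L^R_T-\widehat G_T\lesssim\frac MT\,T^{-1/4}\Big(\frac TM\Big)^{3/4}
=M^{1/4}T^{-1/2},
\]
simultaneously in $\tau_1,\tau_2,\omega$ and $M$. This is (\ref{eq:rank}).
\hfill$\Box$

\subsection{Proof of Theorem \ref{thm:raw}}

Let $\zeta_j=([D^{\tau_1}_j],[D^{\tau_2}_j])\in\mathbb C^2$. Let $\zeta^*_j$ be a
circularly symmetric complex Gaussian vector with covariance matrix
$(G(\tau_k,\tau_l;\omega_j))_{k,l=1,2}$, independent of the data. We first show that
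the empirical distribution of the $\zeta_j$ over a band is nearly that of the
$\zeta_j^*$.

\begin{lemma}\label{lem:gauss}
Let $h$ be a function on $\mathbb C^2=\mathbb R^4$ which, together with its partial
derivatives up to order three, is bounded by $1+|\zeta|$. Then, for a band $\cA$
with $n$ elements and even $p$,
\[
\Big\|\sum_{j\in\cA}\{h(\zeta_j)-\Ex h(\zeta_j^*)\}\Big\|_p\le C_pm^2n^{3/4}.
\]
\end{lemma}
PROOF. Let $\Phi(U)=\sum_{j\in\cA}h(\zeta_j)$. We have
$\zeta_j(U^t)-\zeta_j=T^{-1/2}\sum_{s\in\cN_t}y_se^{-is\omega_j}$, where the vectors
$y_s$ are bounded and do not depend on $j$. Expand $\Phi(U^t)-\Phi(U)$ by Taylor's
formula. The linear part is bounded by a fixed number of expressions of the form
\[
CT^{-1/2}\sum_{s\in\cN_t}\Big|\sum_{j\in\cA}\partial h(\zeta_j)e^{\pm is\omega_j}\Big|,
\]
where $\partial h$ is a first partial derivative. By Parseval's identity, the sum
over $t$ of the squares of these is at most $Cm^2\sum_{j\in\cA}(1+|\zeta_j|)^2$. The
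Taylor remainder is at most $Cm^2T^{-1}\sum_{j\in\cA}(1+|\zeta_j|)$. Lemma
\ref{lem:conc}(i) and (\ref{eq:mom}) now give $\|\Phi-\Ex\Phi\|_p\le C_pm^2n^{1/2}$.

It remains to show that $\Ex h(\zeta_j)-\Ex h(\zeta^*_j)=O(m^{1/2}T^{-1/4})$
uniformly in $j$. Split $\{1,\dots,T\}$ into blocks of length $\lfloor\sqrt T\rfloor$
separated by gaps of length $m$. By (\ref{eq:mom}), deleting the gaps and the
incomplete last block changes $\zeta_j$ by $O(m^{1/2}T^{-1/4})$ in $L^2$. The blocks
can be made independent at a cost of $O(\sqrt T\beta(m))$ in total variation. Each
block contributes $O(T^{-1/4})$ in $L^4$. So replacing the blocks one at a time by
Gaussian vectors with the same covariances, as in Lindeberg's method, changes the
expectation by $O(\sqrt T\,T^{-3/4})$.

For $j\in\cJ$ we have $\sum_{t=1}^Te^{2it\omega_j}=0$. Together with (\ref{eq:cum}),
this shows that the real covariance matrices of $\zeta_j$ and $\zeta^*_j$ differ by
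$O(1/T)$. The covariance matrix of the Gaussian vector constructed above is
therefore within $O(m^{1/2}T^{-1/4})$ of that of $\zeta^*_j$. Interpolating between
the two covariance matrices, and using the bound on the second derivatives of $h$,
completes the proof. \hfill$\Box$

\vspace{3mm}
{\bf PROOF of Theorem \ref{thm:raw}.} We work with the observations, at the level
$\tau=\tau_1$. Put
\[
B(y)=T^{1/4}\{N(y)-y\},\qquad a=\sqrt Tf_\tau(\widehat q_\tau-q_\tau),
\]
and let $\bar D$ be the first coordinate of $D_j$, which does not depend on $j$. We
have $B(0)=0$, and the first coordinate of (\ref{eq:local}) gives
\begin{equation}\label{eq:holder}
B(\tilde y)-B(y)\lesssim|\tilde y-y|^{1/2}+T^{-1/4}.
\end{equation}
On the whole line, $|B(y)|\le T^{3/4}+T^{1/4}|y|$. Since
$a=\inf\{y:N(y)\ge\bar D\}$, (\ref{eq:holder}) implies
\begin{equation}\label{eq:a}
a-\bar D\lesssim T^{-1/4}.
\end{equation}

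For $\zeta=(\zeta^{(1)},\zeta^{(2)})$ let
$Y(\zeta,\lambda)=\sqrt{8\pi}\,\Re(\zeta^{(1)}e^{i\lambda})$, and define the random
function
\[
\Psi(\zeta)=\frac1{(2\pi)^{3/2}}\int_0^{2\pi}
\overline{\zeta^{(2)}e^{i\lambda}}\;B\big(a+Y(\zeta,\lambda)\big)d\lambda .
\]
By the definitions of $\Gamma_j$ and $B$,
\[
T^{1/4}[\Gamma_j(\hth_j)-\hth_j]
=\frac1{\sqrt{2\pi}\,T}\sum_se^{-is\omega_j}B(z_{sj}'\hth_j).
\]
Here $v(\tau)=0$, so Lemma \ref{lem:stab} and (\ref{eq:a}) give
$z(\lambda)'\hth_j-a-Y(\zeta_j,\lambda)\lesssim T^{-1/4}$. The average over $s$ is a
Riemann sum with mesh $2\pi/d_j$. Hence, by (\ref{eq:holder}),
\[
T^{1/4}[\Gamma_j(\hth_j)-\hth_j]\,\overline{[D^{\tau_2}_j]}-\Psi(\zeta_j)
\lesssim T^{-1/8}+d_j^{-1/2}.
\]
For each divisor $d$ of $T$, at most $d$ indices have $d_j=d$. Therefore
$\sum_{j\in\cA}d_j^{-1/2}\le\{n\,d(T)\}^{1/2}$. Lemma \ref{lem:main} now gives
\begin{equation}\label{eq:RPsi}
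\sum_{j\in\cA}\big\{T^{1/4}R_j(\tau_1,\tau_2)+\Psi(\zeta_j)\big\}\lesssim n^{7/8}.
\end{equation}

Let $\Ex^*$ denote expectation over $\zeta^*_j$ alone. We next replace
$\Psi(\zeta_j)$ by $\Ex^*\Psi(\zeta^*_j)$. As $\Psi$ is random, we approximate it by
a mixture of nonrandom functions. Let $k$ be a smooth probability density supported
on $[-1,1]$, let $\eta=n^{-1/18}$, and let $k_\eta(y)=k(y/\eta)/\eta$. Choose
$r=m^C$, with $C\ge1$, such that $\sup_{j,\lambda}|Y(\zeta_j,\lambda)|\le r$ outside
a negligible event. Let $\tilde\Psi$ be obtained from $\Psi$ by replacing $B(a+y)$
with
\[
\int_{|s|\le r+1}B(a+s)k_\eta(y-s)ds .
\]
By (\ref{eq:holder}), $\Psi(\zeta_j)-\tilde\Psi(\zeta_j)\lesssim\eta^{1/2}$. The same
bound holds for $\Ex^*\{\Psi(\zeta^*_j)-\tilde\Psi(\zeta^*_j)\}$, because the
Gaussian tails beyond $r$ give a negligible contribution. Put
$h_{s,\lambda}(\zeta)=\overline{\zeta^{(2)}e^{i\lambda}}\,k_\eta(Y(\zeta,\lambda)-s)$.
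Since $B(a+s)\lesssim1$ for $|s|\le r+1$,
\[
\sum_{j\in\cA}\{\tilde\Psi(\zeta_j)-\Ex^*\tilde\Psi(\zeta^*_j)\}\lesssim
\int_0^{2\pi}\int_{|s|\le r+1}\Big|\sum_{j\in\cA}
\{h_{s,\lambda}(\zeta_j)-\Ex h_{s,\lambda}(\zeta^*_j)\}\Big|ds\,d\lambda .
\]
Lemma \ref{lem:gauss} applies to a constant multiple of $\eta^4h_{s,\lambda}$. By the
inequalities of Minkowski and Markov, the right side is $\lesssim\eta^{-4}n^{3/4}$.
Altogether,
\begin{equation}\label{eq:PsiE}
\sum_{j\in\cA}\{\Psi(\zeta_j)-\Ex^*\Psi(\zeta^*_j)\}
\lesssim n\eta^{1/2}+\eta^{-4}n^{3/4}\lesssim n^{35/36}.
\end{equation}

We now evaluate $\Ex^*\Psi(\zeta_j^*)$. By circular symmetry we may take $\lambda=0$
in the integrand. The variable $Y=Y(\zeta^*_j,0)$ is $N(0,\sigma^2)$ with
$\sigma=\sigma(\tau_1,\omega_j)$, and
$\Ex(\overline{\zeta^{*(2)}_j}\,Y)=\sqrt{2\pi}\,G(\tau_1,\tau_2;\omega_j)$.
Regressing on $Y$ and integrating by parts gives
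\[
\Ex^*\Psi(\zeta^*_j)=G(\tau_1,\tau_2;\omega_j)\frac{\Ex^*\{YB(a+Y)\}}{\sigma^2}
=G(\tau_1,\tau_2;\omega_j)\int\phi_\sigma(y-a)dB(y).
\]
By (\ref{eq:kde}), the last integral is
\begin{equation}\label{eq:xirep}
T^{1/4}\Big\{\frac1{\sqrt T}\sum_t\phi_\sigma(V_t-a)-1\Big\}=\xi_T(\tau_1,\omega_j).
\end{equation}
Combine this with (\ref{eq:expand}), (\ref{eq:RPsi}) and (\ref{eq:PsiE}), and use
$\overline{G(\tau_2,\tau_1;\omega)}=G(\tau_1,\tau_2;\omega)$. We obtain
\begin{equation}\label{eq:rawband}
\sum_{j\in\cA}\Big(f_{\tau_1}f_{\tau_2}L^X_j-I_j+\frac{G(\tau_1,\tau_2;\omega_j)}{T^{1/4}}
\{\xi_T(\tau_1,\omega_j)+\xi_T(\tau_2,\omega_j)\}\Big)\lesssim T^{-1/4}n^{35/36}
\end{equation}
for all bands and all levels in the net.

Now move a level by at most $1/T$. As before, $L^X_j$ and $I_j$ change by
$\lesssim T^{-1/2}$. The quantities $f_\tau$, $G$ and $\sigma$ change by $O(m/T)$, by
Assumption \ref{ass:B} and (\ref{eq:cum}). In the local coordinates of the net
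point, the sample quantile moves by $\lesssim T^{-1/2}$, by (\ref{eq:local}). Since
$\widehat f_T/f_\tau=\Ex^*\{YN(a+Y)\}/\sigma^2$, the quantity $T^{-1/4}\xi_T$ also
changes by $\lesssim T^{-1/2}$. So (\ref{eq:rawband}) holds on all of $\cT^2$.
Summation by parts, as in the proof of Theorem \ref{thm:rank}, gives (\ref{eq:raw}).
\hfill$\Box$

\subsection{Proof of Theorems \ref{thm:limit} and \ref{thm:test}}

\begin{lemma}\label{lem:xi}
Under the conditions of Theorem \ref{thm:limit}:
\begin{itemize}
\item[(i)] $\Ex|\Upsilon_T(\tau_1,\tau_2;\omega)|^3$ is uniformly bounded, and for
fixed $\tau_1,\tau_2\in\cT$ and $\omega\in(0,\pi)$,
\[
\Upsilon_T(\tau_1,\tau_2;\omega)
=G(\tau_1,\tau_2;\omega)\{\xi_T(\tau_1,\omega)+\xi_T(\tau_2,\omega)\}+o_p(1);
\]
\item[(ii)] $\big(\sqrt{T/M}(\widehat G_T-G_M),\,\xi_T\big)\Dcon(\bG,\xi)$ in the
sense of finite dimensional distributions.
\end{itemize}
\end{lemma}
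PROOF. The levels are now arbitrary points of $\cT$; the earlier bounds apply
because any given points can be included in the net. For nonrandom $\alpha$ and
$\sigma$, let $\chi_T(\tau;\alpha,\sigma)$ be the left side of (\ref{eq:xirep}) with
$\alpha$ in place of $a$. We take $|\alpha|\le T^{1/8}+2$, and $\sigma$ in a compact
subinterval of $(0,\infty)$ whose interior contains every $\sigma(\tau,\omega)$.

(i) Let $h_t$ be $\phi_\sigma(V_t-\alpha)$, or one of its partial derivatives in
$(\alpha,\sigma)$ of order at most two. Let $\tilde h_t$ be another such variable,
possibly at a different level. These variables are bounded and have Gaussian decay
in $V_t-\alpha$. Summing over unit intervals for $V_t$, Assumption \ref{ass:B} gives
\begin{equation}\label{eq:h}
\Ex|h_t|=O(T^{-1/2}),\qquad
\sup_{s\ne t}\Ex|h_s\tilde h_t|=O(T^{-(1+\nu)/2}).
\end{equation}
Take $\varepsilon<\nu/8$. By (\ref{eq:h}) and (\ref{eq:cum}), $T^{-1/4}\sum_th_t$ has
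variance $O(1+mT^{-\nu/2})$ and fourth cumulant $O(m^3T^{-1/2})$. As $f$ is
Lipschitz, $\chi_T$ and its derivatives have means of order $(1+|\alpha|)T^{-1/4}$.
Hence their fourth moments are uniformly bounded.

For an integer $l$, let $\Xi_l$ be the supremum of
$|\chi_T|+|\partial_\alpha\chi_T|+|\partial_\sigma\chi_T|$ over $|\alpha-l|\le2$ and
all $\sigma$ in the interval. Sobolev's inequality gives $\|\Xi_l\|_4\le C$ for
$|l|\le T^{1/8}$. For every $l$ we also have $\Xi_l\le CT^{3/4}$. Let $\Xi^\tau$ be
$\Xi_l$, with $l$ the integer nearest to $\bar D$. By (\ref{eq:mom}) all moments of
$\bar D$ are bounded, so H\"older's inequality gives
\[
\Ex(\Xi^\tau)^3\le C\sum_lP(|\bar D|\ge|l|-1)^{1/4}+o(1)=O(1).
\]
By (\ref{eq:a}), outside a negligible event, $\Xi^\tau$ bounds $\xi_T(\tau,\omega)$
and its derivative with respect to $\sigma$. The weights satisfy
$\sum_j|w_j(\omega)|=O(1)$. For fixed $\omega\in(0,\pi)$ they also satisfy
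$\sum_jw_j(\omega)\to1$, and for large $M$ they vanish when
$|\omega_j-\omega|>\pi/M$. Since $G$ and $\sigma$ are continuous in $\omega$, (i)
follows.

(ii) Fix finitely many points $(\tau_k,\omega^{(k)})$ and real numbers $c_k$, and
let $\sigma_k=\sigma(\tau_k,\omega^{(k)})$. Let $A(U)$ be the vector consisting of
the $\bar D^{\tau_k}$ and finitely many values of $\sqrt{T/M}(\widehat G_T-G_M)$. By
(\ref{eq:lin}) and Parseval's identity,
$\sum_jw_j(\omega)J_T(\tau;\omega_j)e^{is\omega_j}\lesssim\sqrt{M/T}$ for all $s$.
Expanding the product in $I_j$ therefore gives
\begin{equation}\label{eq:Astab}
A(U)-A(U^t)\lesssim T^{-1/2}.
\end{equation}

First take nonrandom centres $\alpha_k$, with $\alpha_k=\alpha_l$ whenever
$\tau_k=\tau_l$. Let $\eta_t$ be
$T^{-1/4}\sum_kc_k\phi_{\sigma_k}(V^{\tau_k}_t-\alpha_k)$ minus its mean. Put
$\Sigma=\sum_t\eta_t$ and $\Sigma_t=\sum_{s\in\cN_t}\eta_s$. Then
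$\Sigma=\sum_kc_k\chi_T(\tau_k;\alpha_k,\sigma_k)+o(1)$,
$|\Sigma_t|\le CmT^{-1/4}$ and $\sum_t\Ex|\eta_t|=O(T^{1/4})$. Moreover,
\[
\sum_t\Ex\eta_t^2\to s^2=\sum_{k,l:\,\tau_k=\tau_l}c_kc_l\int\phi_{\sigma_k}\phi_{\sigma_l}
=\var\Big(\sum_kc_k\xi(\tau_k,\omega^{(k)})\Big),
\]
which does not depend on the centres. We have $\var(\sum_t\eta_t^2)=O(mT^{-1/2})$.
By (\ref{eq:h}), the remaining terms of $\sum_t\eta_t\Sigma_t$ have total $L^1$ norm
$O(mT^{-\nu/2})$. Thus $\sum_t\eta_t\Sigma_t\to s^2$ in $L^1$.

We now adapt the characteristic function argument of Bolthausen (1982). Let $g$ be
bounded and Lipschitz. Write $g_0=g(A(U))$ and $g_t=g(A(U^t))$, and let
$\psi(y)=\Ex(g_0e^{iy\Sigma})$. Then $\psi'(y)=i\sum_t\Ex(\eta_tg_0e^{iy\Sigma})$, and
\[
g_0e^{iy\Sigma}=g_te^{iy(\Sigma-\Sigma_t)}+(g_0-g_t)e^{iy(\Sigma-\Sigma_t)}
+g_0e^{iy\Sigma}(1-e^{-iy\Sigma_t}).
\]
By (\ref{eq:dec}), the first term makes a negligible contribution to $\psi'(y)$. By
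(\ref{eq:Astab}), the second contributes $O(m^CT^{-1/4})$. The third contributes
$-y\Ex(g_0e^{iy\Sigma}\sum_t\eta_t\Sigma_t)+O(m^2T^{-1/4})$. For small $\varepsilon$
it follows that $\psi'(y)=-ys^2\psi(y)+o(1)$ uniformly on $[0,1]$. Hence
\begin{equation}\label{eq:indep}
\Ex(g_0e^{i\Sigma})-e^{-s^2/2}\Ex g_0\to0 .
\end{equation}

It remains to insert the random centres $a^{\tau_k}=\bar D^{\tau_k}+o_p(1)$. The
vector of the $\bar D^{\tau_k}$ at the distinct levels is tight. Take a finite
Lipschitz partition of unity on a large cube for this vector, with supports of small
diameter. On each support, replace the random centres by a fixed point of that
support. Outside a negligible event, the error is at most a constant times
$\sum_k\Xi^{\tau_k}$, multiplied by the diameter plus $o_p(1)$. Apply
(\ref{eq:indep}) to $g$ times each member of the partition, and sum. Let
$T\to\infty$, then let the diameter tend to zero and the cube grow. This gives
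(\ref{eq:indep}) with $\sum_kc_k\xi_T(\tau_k,\omega^{(k)})$ in place of $\Sigma$.
Together with (\ref{eq:clt}), it proves (ii). \hfill$\Box$

\vspace{3mm}
{\bf PROOF of Theorem \ref{thm:limit}.} Take $\varepsilon<1/144$ in (\ref{eq:raw}).
The right side is then $o(T^{-1/4})$ when $M\le T^{3/4}$, and $o(\sqrt{M/T})$ when
$M>T^{3/4}$. By Lemma \ref{lem:xi}(i),
\begin{align*}
f_{\tau_1}f_{\tau_2}\widehat L^X_T-G_M={}&(\widehat G_T-G_M)
-T^{-1/4}G(\tau_1,\tau_2;\omega)\{\xi_T(\tau_1,\omega)+\xi_T(\tau_2,\omega)\}\\
&+o_p\big(T^{-1/4}+\sqrt{M/T}\big).
\end{align*}
Parts (i) and (ii) follow from Lemma \ref{lem:xi}(ii). By (\ref{eq:xicov}),
$\var\,\xi(\tau,\omega)=\{4\pi G(\tau,\tau;\omega)^{1/2}\}^{-1}$, which gives the
variance stated in (i). For the last assertion, pass to a subsequence along which
$M/\sqrt T$ converges in $[0,\infty]$. Along it, $\widehat L^X_T(\tau,\tau;\omega)$
has a nondegenerate limit on a scale which is at least $T^{-1/4}$. \hfill$\Box$

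\vspace{3mm}
{\bf PROOF of Theorem \ref{thm:test}.} The statement about $\widehat L^R_T$ follows
from (\ref{eq:rank}). By (\ref{eq:raw}), the statement about $\widehat L^X_T$ will
follow once we show that $\|\Upsilon_T\|^2\Pcon\kappa$.

For almost every pair of points in $\cT^2\times(0,\pi)$, the four quantile levels
are distinct. By Lemma \ref{lem:xi}, the values of $\Upsilon_T$ at two such points
converge jointly to independent limits. By bounded convergence, the integral of
$\min(|\Upsilon_T|^2,K)$ therefore has a convergent mean and a variance tending to
zero. The bound on the third moments shows that the truncation at $K$ costs
$O(K^{-1/2})$ in $L^1$. Hence $\|\Upsilon_T\|^2$ converges in probability to
\[
\int_0^\pi\int_{\cT^2}|G(\tau_1,\tau_2;\omega)|^2
\{\var\,\xi(\tau_1,\omega)+\var\,\xi(\tau_2,\omega)\}d\tau_1d\tau_2d\omega=\kappa .
\]
Finally, if the null hypothesis holds and $M=o(\sqrt T)$, then
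$\|\widehat G_T-G_M\|=O_p(\sqrt{M/T})=o_p(T^{-1/4})$. The triangle inequality gives
$\sqrt T\mathcal Q^X_T\Pcon\kappa$. Since $M/T=o(T^{-1/2})$, the statement about the
test follows. \hfill$\Box$

\section*{References}
\begin{description}\small
\item[] Asymmetric Huber periodogram (2025). Preprint, arXiv:2510.25316.
\item[] Bahadur, R. R. (1966). A note on quantiles in large samples.
\emph{Ann. Math. Statist.} 37, 577--580.
\item[] Bolthausen, E. (1982). On the central limit theorem for stationary mixing
random fields. \emph{Ann. Probab.} 10, 1047--1050.
\item[] Boucheron, S., Bousquet, O., Lugosi, G. and Massart, P. (2005). Moment
inequalities for functions of independent random variables.
\emph{Ann. Probab.} 33, 514--560.
\item[] Brillinger, D. R. (1981). \emph{Time Series: Data Analysis and Theory}.
Holden-Day.
\item[] Chatterjee, S. (2007). Stein's method for concentration inequalities.
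\emph{Probab. Theory Related Fields} 138, 305--321.
\item[] Dette, H., Hallin, M., Kley, T. and Volgushev, S. (2015). Of copulas,
quantiles, ranks and spectra: an $L_1$-approach to spectral analysis.
\emph{Bernoulli} 21, 781--831.
\item[] Francq, C. and Zako\"{\i}an, J.-M. (2006). Mixing properties of a general
class of GARCH(1,1) models without moment assumptions on the observed process.
\emph{Econometric Theory} 22, 815--834.
\item[] Hagemann, A. (2011). Robust spectral analysis. arXiv:1111.1965.
\item[] Hall, P. and Martin, M. A. (1988). Exact convergence rate of bootstrap
quantile variance estimator. \emph{Probab. Theory Related Fields} 80, 261--268.
\item[] Kiefer, J. (1967). On Bahadur's representation of sample quantiles.
\emph{Ann. Math. Statist.} 38, 1323--1342.
\item[] Kley, T. (2016). Quantile-based spectral analysis in an object-oriented
framework and a reference implementation in R: the quantspec package.
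\emph{J. Stat. Softw.} 70(3).
\item[] Kley, T., Volgushev, S., Dette, H. and Hallin, M. (2016). Quantile spectral
processes: asymptotic analysis and inference. \emph{Bernoulli} 22, 1770--1807.
\item[] Lee, J. and Subba Rao, S. (2011). The quantile spectral density and
comparison based tests for nonlinear time series. arXiv:1112.2759.
\item[] Li, T.-H. (2008). Laplace periodogram for time series analysis.
\emph{J. Amer. Statist. Assoc.} 103, 757--768.
\item[] Li, T.-H. (2012). Quantile periodograms.
\emph{J. Amer. Statist. Assoc.} 107, 765--776.
\item[] Li, T.-H. (2022). Quantile Fourier transform, quantile series, and
nonparametric estimation of quantile spectra. arXiv:2211.05844.
\item[] Stein, E. M. (1970). \emph{Topics in Harmonic Analysis Related to the
Littlewood--Paley Theory}. Princeton University Press.
\end{description}

\end{document}
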